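\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.0cm]{geometry}
\usepackage{amsmath,amssymb,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nolistsep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\medbreak\noindent{\bfseries Proof\quad}}{\hfill$\blacksquare$\bigbreak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\up}[1]{|#1|^{\uparrow}}
\newcommand{\down}[1]{|#1|^{\downarrow}}

\begin{document}
\title{Comparing Controlled Experiments:\\ Semialgebraic Universality and $\forall\R$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renou and Venel rank experiments by their value in discounted problems where decisions control the flow of information. For finite experiments with a finite horizon, we determine the shapes this ranking can take. Among the discount factors that give the first period a weight strictly between zero and one, those at which one experiment dominates another can form any relatively closed semialgebraic set. The mixtures that an experiment dominates can form any closed convex semialgebraic subset of a simplex, so no finite linear or semidefinite system characterizes the ranking. Deciding the ranking exactly is complete for the universal theory of the reals. Two states and one binary control suffice throughout, and two periods suffice for the last two results.
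\end{abstract}

\section{Introduction}

A firm has to pick one of two research providers, and what either will report tomorrow depends on what the firm does today. What does it take to establish that one provider is better, whatever the firm's objective? In static problems, it takes a garbling \citep{blackwell51,blackwell53}, which is a solution to a finite linear system. This paper asks how much of that simplicity survives when decisions affect information.\medskip

\citet{rv} show that all of it survives discounting, as long as information is exogenous. One garbling still settles the comparison, and the discount factors at which an experiment $f$ dominates an experiment $g$ form a convex set. They then let decisions determine lotteries over \emph{controls}, on which later signals depend. Their characterization for this model, $\delta$-sufficiency, is more involved. It requires one garbling for each element of a continuum of \emph{test kernels}, and each garbling solves a fixed-point problem. They outline a procedure to check the condition, and ask whether fewer test kernels would do. One may hope for a simpler condition, or at least for some of the regularity of the exogenous case.\medskip

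Our first result lists all the regularity there is. Take finite experiments $f,g^{(1)},\dots,g^{(m)}$ with a finite horizon. Consider the pairs $(\delta,\lambda)$ such that, at the discount factor $\delta$, the experiment $f$ dominates the lottery that selects $g^{(j)}$ with probability $\lambda_j$. It is not hard to see that this set is closed, is convex in $\lambda$, and is semialgebraic, that is, described by finitely many polynomial inequalities. Theorem \ref{th:universal} proves the converse, over all discount factors with $0<\delta_1<1$: \emph{every} set with these three properties arises. It does so with two states and a single binary control, drawn once.\medskip

Two consequences follow. First, with controls there are no general comparative statics in patience. With two periods, $f$ may dominate $g$ on any prescribed finite union of closed intervals of discount factors in $(0,1)$, and at no other interior discount factor. Second, $\delta$-sufficiency cannot be replaced with a condition in the style of Blackwell's. There is a two-period experiment $f$ such that the experiments it dominates, on fixed signal sets, are not described by any finite linear or semidefinite system, however many auxiliary unknowns we allow.\medskip

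Our second result is computational. Without controls, the comparison is a linear program. Theorem \ref{th:complexity} shows that, with controls, it is $\forall\R$-complete: it is exactly as hard as verifying that a system of polynomial inequalities has no real solution. Hardness holds with two states, two periods and two controls, at every fixed rational discount factor of full support. If any of these three numbers is lowered to one, the problem is solvable in polynomial time.\medskip

Both results come from one observation. When a decision-maker is indifferent between two actions, the difference in their current payoffs is proportional to the \emph{product} of a difference in control probabilities and a value of information. In a discounted problem the same payoff function is used at every date, so values of information are themselves linear in these payoff differences. Indifference conditions are therefore multiplications that can be chained. We design $f$ so that it beats $g$ in every decision problem, except possibly those that come close to carrying out a prescribed computation.\medskip

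The closest work is that of \citet{rv}, whose model we adopt. In form, Theorem \ref{th:universal} resembles the universality theorems for Nash equilibria \citep{datta,levy,vv}. We know of no earlier universality or hardness result for the ranking of controlled experiments. Section \ref{sec:literature} gives details and credits the techniques we borrow.\medskip

The results have limits. They concern exact dominance in the worst case. The number of signals grows with the set to be represented, and our experiments use the freedom, which the model grants, to let the effect of the control depend on the first signal.

\section{An Introductory Example}\label{sec:example}

There are two equally likely states, two periods with weights $\delta_1$ and $\delta_2$, and two controls, $0$ and $1$. The first-period action determines a lottery over the controls. In the second period, the state is either revealed or not. The first-period signal is independent of the state. It is only a \emph{tip} about which control is more likely to reveal it. The experiment $f$ always gives an imperfect tip, while $g$ gives a perfect tip half of the time.

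\begin{table}[h]
\centering
\begin{tabular}{|l|c|c||c|c|c|}\hline
 & \multicolumn{2}{c||}{$f$} & \multicolumn{3}{c|}{$g$}\\ \hline
tip & $0$ & $1$ & $0$ & none & $1$\\ \hline
probability of the tip & $1/2$ & $1/2$ & $1/4$ & $1/2$ & $1/4$\\ \hline
probability of revelation under control $0$ & $3/4$ & $1/4$ & $1$ & $1/2$ & $0$\\ \hline
probability of revelation under control $1$ & $1/4$ & $3/4$ & $0$ & $1/2$ & $1$\\ \hline
\end{tabular}
\caption{Two controlled experiments}
\end{table}

If $\delta=(1,0)$, both experiments are worthless. If $\delta=(0,1)$, the first action serves only to maximize the probability of revelation. Let $\underline\kappa$ and $\overline\kappa$ be the smallest and largest probabilities of control $1$ that the actions offer. The maximum is $1/2+(\overline\kappa-\underline\kappa)/4$ under both experiments, so they are again equally valuable.\medskip

Now let both weights be positive. Suppose that an action consists of a guess, which pays $1$ if correct, and a choice of control, where control $1$ costs $\delta_2/(4\delta_1)$. In discounted terms, revelation is worth $\delta_2/2$ and choosing control $1$ in the first period costs $\delta_2/4$. Always choosing control $0$ yields the same payoff under $f$ and $g$. Under $f$, nothing does better. Under $g$, following the tip $1$ adds $\delta_2/16$. Thus $f$ dominates $g$ at the two extreme discount factors and at no other.\medskip

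The example shows that a first-period signal has two coordinates: the belief it induces, and the gain it promises from one control over the other. Here only the second coordinate varies. The general construction uses both.

\section{Formulation of the Problem}\label{sec:model}

\subsection{The Problem}

We use the model of \citet[Section 4.3]{rv}, with a finite horizon $T$. The sets of states $\Theta$, signals, controls and actions are finite. Superscripts denote histories, and $b^+=\max(b,0)$.\medskip

\textbf{Experiments.} Let $K_1,\dots,K_{T-1}$ be the sets of controls. An experiment $f$ consists of kernels $f_t:\Theta\times X^{t-1}\times K^{t-1}\to\Delta(X_t)$. The product of the first $t$ kernels is $f^t(x^t|k^{t-1},\theta)$. Experiments that are compared have the same states, horizon and controls, and the signals of $g$ are denoted $y_t$. An experiment is \emph{uncontrolled} if every $K_t$ is a singleton. We call it \emph{binary} if $\Theta=K_1=\{0,1\}$ and $K_t$ is a singleton for $t\geq2$. This places no restriction on its signals.\medskip

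\textbf{Decision problems.} A problem consists of a set of actions $A$, a payoff function $u:A\times\Theta\to\R$, and control maps $\kappa_t:A\times K^{t-1}\to\Delta(K_t)$. In period $t$, the decision-maker sees the signal, chooses $a_t$ and, if $t<T$, sees a control drawn from $\kappa_t(\cdot|a_t,k^{t-1})$. A strategy maps the signals, controls and actions seen so far to lotteries over $A$.\medskip

\textbf{Discount factors.} A discount factor is a probability vector $\delta=(\delta_1,\dots,\delta_T)$, and the total payoff is $\sum_t\delta_tu(a_t,\theta)$. We write
\[
r_t=\delta_t+\dots+\delta_T,\qquad r=r_2=1-\delta_1,\qquad D=\{\delta:0<\delta_1<1\}.
\]

\textbf{Mixtures.} Let $\Lambda$ be the simplex of probability vectors in $\R^m$. Given $g^{(1)},\dots,g^{(m)}$ and $\lambda\in\Lambda$, the experiment $g^\lambda$ draws $j$ with probability $\lambda_j$, independently of the state. It announces $j$ with the first signal and proceeds as $g^{(j)}$.

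\begin{definition}[\citealp{rv}]
We write $f\succeq_\delta g$, and say that $f$ dominates $g$ at $\delta$, if in every problem each strategy for $g$ is matched by a strategy for $f$ whose expected total payoff is at least as high in every state.
\end{definition}

Given $\delta$ and a problem, let $V_f$ be the highest expected total payoff under $f$ when the prior is uniform. Let $\mathcal H$ be the set of histories $(y^t,k^{t-1})$ of $g$, for $1\leq t\leq T$. The following reduction is standard. Omitted proofs are in the appendix.

\begin{lemma}\label{lem:values}
We have $f\succeq_\delta g$ if, and only if, $V_f\geq V_g$ in all problems. It suffices to consider problems with $|\mathcal H|$ actions.
\end{lemma}

\subsection{Garblings and Test Kernels: A Brief Review}\label{sec:review}

For uncontrolled experiments, \citet[Section 4.1]{rv} prove that $f\succeq_\delta g$ exactly when a stochastic matrix $\gamma$ solves
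\begin{equation}\label{eq:garbling}
\delta_tg^t(y^t|\theta)=\sum_{t',x^{t'}}\delta_{t'}f^{t'}(x^{t'}|\theta)\gamma(y^t|x^{t'})\quad\text{for all }t,y^t,\theta.
\end{equation}
Take the numbers $\delta_{t'}\gamma(y^t|x^{t'})$ as unknowns, and let $g=g^\lambda$. The system is then linear in the unknowns and $\delta$ when $\lambda$ is fixed, and in the unknowns and $\lambda$ when $\delta$ is fixed. So $\{\delta:f\succeq_\delta g\}$ and $\{\lambda:f\succeq_\delta g^\lambda\}$ are polytopes, and dominance can be checked in polynomial time.\medskip

With controls, a \emph{test kernel} $\xi$ is a collection of control maps for the action set $\mathcal H$. A garbling from the histories of $f$ to $\Delta(\mathcal H)$ is then a strategy for $f$. Say that $f$ passes the test $\xi$ if some garbling induces, in every state, the discounted distribution of actions that results under $g$ from reporting the current history. The experiment $f$ is \emph{$\delta$-sufficient} for $g$ if it passes all tests. \citet[Section 4.3]{rv} prove that this is equivalent to $f\succeq_\delta g$. Our statements on $\succeq_\delta$ are therefore statements on $\delta$-sufficiency.

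\section{Comparison of Controlled Experiments}\label{sec:main}

\subsection{The Shape of the Ranking}

A subset of a Euclidean space is \emph{semialgebraic} if it is a finite union of sets, each defined by finitely many polynomial equations and strict inequalities.

\begin{theorem}\label{th:universal}
Fix a finite horizon $T\geq2$, an integer $m\geq1$ and a set $S\subseteq D\times\Lambda$. The following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item There are experiments $f,g^{(1)},\dots,g^{(m)}$ such that $S=\{(\delta,\lambda)\in D\times\Lambda:f\succeq_\delta g^\lambda\}$.
\item There are binary experiments with this property.
\item The set $S$ is semialgebraic and closed in $D\times\Lambda$, and each section $S_\delta=\{\lambda:(\delta,\lambda)\in S\}$ is convex (possibly empty).
\end{enumerate}
\end{theorem}

The substance is that (3) implies (2). The experiments are chosen once, and they produce the prescribed section $S_\delta$ at every $\delta\in D$. The equivalence of (1) and (2) says that more states, more controls, or controls at later dates produce no new shapes.\footnote{Some restriction on $\delta$ is needed. At $\delta_1=1$ the comparison is static, so the section must be a polytope.}

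\subsection{Computing with Decision Problems}

Both theorems rest on a single construction. A \emph{circuit} is a list of functions $c_0=1,c_1,\dots,c_N$ of $(\delta,\omega)\in D\times[0,1]^d$, called gates. All gates take values in $[0,1]$, and each $c_i$ with $i\geq1$ is one of the following:
\begin{enumerate}[label=(\roman*)]
\item an input, that is, a coordinate of $\omega$, with one such gate per coordinate;
\item the function $r_t$, for some $t\geq2$;
\item $L(c_0,\dots,c_{i-1})^+$, for some linear function $L$;
\item a product $c_{i_1}c_{i_2}$, with $i_1,i_2<i$.
\end{enumerate}
An \emph{output} is a linear combination of the gates.

\begin{proposition}\label{prop:circuit}
Fix a finite $T\geq2$ and a circuit with outputs $F_1,\dots,F_m$. There are binary experiments $f,g^{(1)},\dots,g^{(m)}$ such that, for all $(\delta,\lambda)\in D\times\Lambda$,
\[
f\succeq_\delta g^\lambda\iff\sum_j\lambda_jF_j(\delta,\omega)\geq0\ \text{ for all }\omega\in[0,1]^d.
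\]
If $T=2$ and all coefficients are rational, the experiments have rational probabilities and can be computed from the circuit in polynomial time.
\end{proposition}

Here is the idea. Let $u_a(p)$ be the expected payoff of action $a$ when state $1$ has probability $p$, and let $\kappa_a$ be the probability that $a$ yields control $1$. Define
\begin{equation}\label{eq:Phi}
v(p)=\max_au_a(p),\qquad\Phi(p,h)=\max_a\big[\delta_1u_a(p)+\kappa_ah\big].
\end{equation}
The second maximization is the first-period problem at belief $p$, when control $1$ adds $h$ to the continuation payoff. We store numbers in the second differences of $v$. By designing the later signals, we can make $h$ any small linear combination of these numbers, weighted by the $r_t$.\medskip

Now let $g$ pool several first-period signals that $f$ keeps apart. This costs nothing only if one action is optimal at all the pooled points $(p,h)$. If two pools share a point, their actions $a$ and $a'$ must tie there, so that
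\[
\delta_1\big(u_{a'}(p)-u_a(p)\big)=(\kappa_a-\kappa_{a'})\,h.
\]
Two shared points give two such equations with the same factor $\kappa_a-\kappa_{a'}$, which is a proportion among four stored numbers. This implements a product. Forcing the factor to equal one gives access to the discount factor instead. The appendix shows that the cost of pooling is at least \emph{linear} in the error of the computation, uniformly enough in $\delta$ that no incorrect computation can give $g$ a spurious advantage.

\subsection{A First Application: Discount Factors}

\citet[Proposition 2]{rv} prove, for uncontrolled experiments, that the discount factors at which $f$ dominates $g$ form a convex set. The case $m=1$ of Theorem \ref{th:universal} says what is left with controls.

\begin{corollary}\label{cor:discount}
Fix a finite $T\geq2$. A subset of $D$ equals $\{\delta\in D:f\succeq_\delta g\}$ for some experiments $f$ and $g$ if, and only if, it is semialgebraic and closed in $D$. The experiments can be taken to be binary.
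\end{corollary}

With two periods, dominance can thus appear and disappear any finite number of times as the decision-maker grows more patient. With three periods, it can hold exactly on a circle. Nor do rational data give rational thresholds. Applying Proposition \ref{prop:circuit} to the output $-(2r^2-1)^2$ gives two-period experiments with rational probabilities such that, within $D$, dominance holds exactly at $\delta_2=1/\sqrt2$.

\subsection{A Second Application: Garblings and Test Kernels}

A set is a \emph{spectrahedral shadow} if it can be written as
\[
\Big\{\lambda:\text{ there is }\gamma\in\R^{n}\text{ such that }M_0+\sum_j\lambda_jM_j+\sum_i\gamma_iM'_i\text{ is positive semidefinite}\Big\}
\]
for some $n$ and some symmetric matrices. Diagonal matrices give all finite linear systems with auxiliary unknowns, such as (\ref{eq:garbling}).

\begin{corollary}\label{cor:shadow}
There are binary two-period experiments $f,g^{(1)},\dots,g^{(m)}$ such that, for every $\delta\in D$, the set $\{\lambda\in\Lambda:f\succeq_\delta g^\lambda\}$ is not a spectrahedral shadow.
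\end{corollary}

\begin{proof}
\citet{scheiderer} proves that some compact convex semialgebraic set is not a spectrahedral shadow. Let $C$ be its image in a simplex $\Lambda$ under an injective affine map. Affine images of spectrahedral shadows are spectrahedral shadows, so $C$ is not one. Apply Theorem \ref{th:universal} to $S=D\times C$.
\end{proof}

The probabilities of the histories of $g^\lambda$ are linear in $\lambda$. The corollary thus rules out every criterion that asks for finitely many unknowns which, jointly with the probabilities $g^t(y^t|k^{t-1},\theta)$, satisfy finitely many linear or semidefinite constraints. This is so even if the size and the coefficients of the system depend arbitrarily on $f$, on $\delta$ and on the signal sets of $g$.\medskip

Finite families of test kernels, such as the deterministic ones that \citet{rv} suggest, are a special case. For a fixed $\xi$, the profiles of discounted distributions of actions that $f$ can induce form a polytope, spanned by the pure strategies. The test asks whether a vector that is linear in $\lambda$ belongs to this polytope. Finitely many tests therefore define a polytope in $\Lambda$.

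\subsection{Checking $\delta$-Sufficiency}

The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of polynomial inequalities with integer coefficients has a real solution. The class $\forall\R$ consists of their complements. It contains coNP and is contained in PSPACE \citep[see][]{compendium}.

\begin{theorem}\label{th:complexity}
Given a rational $\delta$ and finite-horizon experiments $f$ and $g$, with all kernels listed as tables of rational numbers, deciding whether $f\succeq_\delta g$ is $\forall\R$-complete. For each fixed rational $(\delta_1,\delta_2)\in D$, the problem remains $\forall\R$-complete for binary two-period experiments.
\end{theorem}

The upper bound says that the alternation ``for all test kernels, there is a garbling'' can be removed. The lower bound says that the remaining quantifier is as hard as it can be. No polynomial-time procedure checks $\delta$-sufficiency unless $\mathrm P=\exists\R$, which would imply $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\exists\R$, failures of dominance do not even have short certificates that can be verified in polynomial time.\medskip

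Without controls, the largest advantage of $g$ over $f$, for payoffs in $[0,1]$, is the value of a linear program. It is therefore zero or at least $2^{-\mathrm{poly}}$ in the length of the input. With controls, it can be much smaller.

\begin{corollary}\label{cor:tiny}
For every $N$, there are binary two-period experiments $f$ and $g$, with rational tables of length polynomial in $N$, with the following property. For every $\delta\in D$, $f$ does not dominate $g$, and yet $V_g-V_f\leq2^{-2^N}$ in all problems with payoffs in $[0,1]$.
\end{corollary}

\section{Related Literature and Discussion}\label{sec:literature}

\citet{greenshtein} extends Blackwell's theorem to sequential problems with arbitrary payoffs. \citet{ww} and \citet{rv} treat separable and discounted problems. When information is exogenous and the horizon is finite, each of these rankings is described by a finite linear system. \citet{rv} also introduce the controlled model and characterize its ranking. Our results do not conflict with their characterization. They show that its complexity belongs to the ranking itself. More recently, \citet{liliu} rank experiments under sequential sampling, and \citet{yy} study which orders admit both a description by values and a description by transition kernels.\medskip

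Universality theorems go back to \citet{mnev}, who encodes arithmetic in configurations of points. In game theory, \citet{datta} obtains every real algebraic variety, up to isomorphism, as a set of totally mixed Nash equilibria. \citet{levy} and \citet{vv} obtain every nonempty compact semialgebraic subset of a cube as the projection of a set of equilibria. From this literature we take the plan of building one gadget per arithmetic operation and, as in \citet{vv}, the use of the finiteness theorem to describe the target set. The idea of storing real numbers in the slopes of a piecewise linear function, on separate strips of the plane, appears in the work of \citet{bertschinger} on neural networks. The difficulty particular to our setting is that no constraint can be imposed on the decision problem. Every equation has to be enforced by a difference in values, through experiments that do not depend on $\delta$.\medskip

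Real algebra also arises in comparisons of Markov decision processes. \citet{fks} study trace refinement, \citet{kt} prove that minimizing a bisimilarity distance over memoryless strategies is $\exists\R$-complete, and \citet{engelen} prove that comparing policies in robust Markov decision processes is $\forall\R$-complete. The last two reductions produce monomials by multiplying probabilities along a path. That route is not available in a binary experiment, where one control is drawn and the payoff of each strategy is affine in the control map.\medskip

Two questions remain open. One is whether Theorem \ref{th:universal} holds when each signal depends only on the state and the latest control. The other is the complexity of approximate comparisons, on which Theorem \ref{th:complexity} is silent.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:values}}

If $f\succeq_\delta g$, averaging over states gives $V_f\geq V_g$. For the converse, fix a problem and let $\mathcal U\subseteq\R^\Theta$ be the set of payoff vectors attainable under $f$. By Kuhn's theorem, it is a polytope. Suppose that $g$ attains a vector $b\notin\mathcal U-\R_+^\Theta$. Separation gives $\pi\in\R_+^\Theta$ with $\pi\cdot b>\max_{b'\in\mathcal U}\pi\cdot b'$. With the payoffs $\pi_\theta u(a,\theta)$ and the same control maps, $V_g>V_f$.\medskip

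Past actions affect the future only through past controls, and the probabilities of actions and controls contribute a factor to the likelihood that does not depend on $\theta$. Backward induction thus gives $V_g=\sum_{y_1}U_1(y_1)$, where
\begin{equation}\label{eq:bellman}
U_t(y^t,k^{t-1})=\max_{a}\Big[\frac{\delta_t}{|\Theta|}\sum_\theta g^t(y^t|k^{t-1},\theta)u(a,\theta)+\sum_{k_t,y_{t+1}}\kappa_t(k_t|a,k^{t-1})U_{t+1}(y^{t+1},k^t)\Big],
\end{equation}
and the second sum is absent when $t=T$. The same recursion holds for $f$. Keep one maximizer for each history in $\mathcal H$ and delete all other actions. This preserves $V_g$ and cannot raise $V_f$. Duplicating actions brings their number to $|\mathcal H|$.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:circuit}}

All experiments in this proof are binary, and $v$ and $\Phi$ are as in (\ref{eq:Phi}). Note that $\Phi(p,0)=\delta_1v(p)$. Call a function on $\R^2$ \emph{admissible} if it is the maximum of finitely many affine functions whose slopes in the second argument lie in $[0,1]$. For $\delta\in D$, the functions $\Phi$ that arise from problems are exactly the admissible ones.

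\subsubsection*{Step 1: Scores}

We use $n$ disjoint intervals of beliefs in $[1/4,3/4]$, called \emph{strips}. The number $n$ is fixed in Step 4. Strip $s\in\{1,\dots,n\}$ consists of the beliefs
\[
p_s(y)=\frac14+\frac{6s-3+y}{12n},\qquad y\in[-2,2].
\]
Write $v_s(y)=v(p_s(y))$ and $\Phi_s(y,h)=\Phi(p_s(y),h)$. Let $Q$ be the set of the $5n$ beliefs $p_s(y)$ with $y\in\{-2,\dots,2\}$. It is symmetric about $1/2$. The $3n$ \emph{second differences}
\[
v_s(y-1)-2v_s(y)+v_s(y+1),\qquad y\in\{-1,0,1\},
\]
are nonnegative, since $v$ is convex. We now define three kinds of expressions. Their coefficients are constants, while their values depend on $\delta$ and on the problem.
\begin{itemize}
\item A \emph{form} $w$ is a linear combination of second differences. Expanding it as $\sum_{q\in Q}w(q)v(q)$, we have $\sum_qw(q)=\sum_qw(q)q=0$.
\item A \emph{height} is an expression $h=\sum_{t=2}^Tr_tw_t$, where the $w_t$ are forms. Its size $\|h\|$ is the sum, over $t$, of the absolute values of the coefficients of the second differences in $w_t$. It is \emph{small} if $\|h\|\leq1/(20nT)$.
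\item A \emph{score} is a finite sum $E=h_0+\sum_{i\geq1}\nu_i\Phi_{s_i}(y_i,h_i)$, where $h_0,h_1,\dots$ are heights, $y_i\in[-2,2]$, and
\begin{equation}\label{eq:balance}
\sum_{i:s_i=s}\nu_i=\sum_{i:s_i=s}\nu_iy_i=0\quad\text{for every strip }s.
\end{equation}
We require the $h_i$ with $i\geq1$ to be small. The \emph{free term} $h_0$ may have any size.
\end{itemize}
Scores form a vector space. It contains all heights, and it contains $\delta_1w$ for every form $w$.

\begin{lemma}\label{lem:realize}
Let $E^{(1)},\dots,E^{(m)}$ be scores that differ only in their free terms. There are binary experiments $f,g^{(1)},\dots,g^{(m)}$ and a constant $Z\geq1$ such that $V_f-V_{g^{(j)}}=E^{(j)}/Z$ for all $j$, all $\delta$ and all problems.
\end{lemma}

\begin{proof}
We describe experiments by the martingale of beliefs, started at $1/2$. A move from $p\in(0,1)$ to $p'$ with probability $\pi$ is produced by a signal that has probability $\pi p'/p$ in state $1$ and $\pi(1-p')/(1-p)$ in state $0$.

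Let $p\in[1/4,3/4]$, and let $h^k=\sum_tr_tw^k_t$ be a small height for each control $k\in\{0,1\}$. The \emph{branch} $[p;h^0,h^1]$ is a first-period signal with belief $p$, followed by this continuation. In period 2, the belief moves to $0$, $1$ or $1/2$, with probabilities $3/4-p$, $p-1/4$ and $1/2$. In the last case, a date $t$ is drawn uniformly from $\{2,\dots,T\}$ and announced. At that date (at once if $t=2$), the belief moves to $q\in Q$ with probability
\[
\frac1{5n}+2(T-1)w_t^k(q),
\]
where $k$ is the realized control. These numbers are nonnegative because $|w_t^k(q)|\leq2\|h^k\|$. They sum to one and give mean $1/2$. No other information arrives.

From period 2 on, actions have no effect on information, so the decision-maker acts myopically. Given $k$, the expected payoff from periods $2,\dots,T$ is $C(p)+h^k$, where
\[
C(p)=r\big[(\tfrac34-p)v(0)+(p-\tfrac14)v(1)\big]+\frac1{2(T-1)}\sum_{t=2}^T\Big[(r-r_t)v(\tfrac12)+\frac{r_t}{5n}\sum_{q\in Q}v(q)\Big]
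\]
is affine in $p$. The value of the branch is therefore $C(p)+h^0+\Phi(p,h^1-h^0)$.

Let $p_i=p_{s_i}(y_i)$, and let $h_0^{(j)}$ be the free term of $E^{(j)}$. Take $W=1+20nT\max_j\|h_0^{(j)}\|$, so that each $h_0^{(j)}/W$ is small. Assign weights to branches as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
 & $[p_i;0,h_i]$ & $[1-p_i;0,0]$ & $[\frac12;0,0]$ & $[\frac12;-h_0^{(j)}/W,-h_0^{(j)}/W]$\\ \hline
$f$ & $\nu_i^+$ & $\nu_i^+$ & $W$ & $0$\\ \hline
$g^{(j)}$ & $(-\nu_i)^+$ & $\nu_i^+$ & $0$ & $W$\\ \hline
\end{tabular}
\end{center}
By (\ref{eq:balance}), $\sum_i\nu_i=\sum_i\nu_ip_i=0$. So each row has total weight $Z=W+2\sum_i\nu_i^+$ and mean belief $1/2$, and dividing by $Z$ defines an experiment. In $Z(V_f-V_{g^{(j)}})$, the terms in $C$ cancel and $E^{(j)}$ remains.
\end{proof}

The next lemma lets us choose the problem independently on each strip.

\begin{lemma}\label{lem:glue}
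Fix $\delta\in D$, admissible functions $\Psi_1,\dots,\Psi_n$ of $(y,h)$, and finitely many scores. There is a problem in which these scores, and all forms, take the values obtained by substituting $\Psi_s$ for $\Phi_s$ and $\Psi_s(\cdot,0)/\delta_1$ for $v_s$.
\end{lemma}

\begin{proof}
Let $R$ bound the absolute values, after the substitution, of the heights that occur in the scores. Extend each $p_s$ affinely to $\R$, let $\bar p_s=p_s(0)$, and consider the admissible function
\[
\Phi(p,h)=\max_s\big[\Psi_s(p_s^{-1}(p),h)+R'(2\bar p_sp-\bar p_s^{\,2})\big].
\]
We have $2\bar p_sp-\bar p_s^{\,2}=p^2-(p-\bar p_s)^2$, and every belief in strip $s$ is strictly closer to $\bar p_s$ than to any other center. By compactness, for $R'$ large, the $s$-th term attains the maximum whenever $p$ is in strip $s$ and $|h|\leq R$. There, $\Phi_s-\Psi_s$ is an affine function of $y$ alone. Such a function changes no form and hence no height. By (\ref{eq:balance}), it changes no score.
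\end{proof}

\subsubsection*{Step 2: Absolute values and proportions}

Given a height $h$, let $\bar h$ be the height obtained by replacing the coefficient of each second difference, in each $w_t$, with its absolute value. Then $|h|\leq\bar h$ and $\|\bar h\|=\|h\|$. Choose a strip $s$, write $\varphi=\Phi_s(0,\cdot)$, and let $\eta=1/(20nT(1+\|h\|))$. Define the scores
\[
\up h=\bar h+\frac{\varphi(\eta h)+\varphi(-\eta h)-\varphi(\eta\bar h)-\varphi(-\eta\bar h)}\eta,\qquad
\down h=\frac{\varphi(\eta h)+\varphi(-\eta h)-2\varphi(0)}\eta.
\]

\begin{lemma}\label{lem:abs}
In every problem, $\down h\leq|h|\leq\up h$. Both inequalities are equalities when $\Phi_s$ is replaced with $(y,b)\mapsto b^+$.
\end{lemma}

\begin{proof}
The slopes of $\varphi$ lie in $[0,1]$, so $b\mapsto\varphi(b)+\varphi(-b)$ is even and $1$-Lipschitz. Compare its values at $0\leq\eta|h|\leq\eta\bar h$. When $\varphi(b)=b^+$, this function is $|b|$.
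\end{proof}

Next, let $\alpha$ and $\beta$ be heights with $\|\alpha\|+\|\beta\|\leq1/(20nT)$. Choose a strip $s$, and consider the points $o_+=(1,-\alpha-\beta)$ and $o_-=(-1,\alpha-\beta)$. Define the score
\[
J=\sum_{y\in\{\pm1,\pm2\}}\Phi_s(y,0)+2\Phi_s(o_+)+2\Phi_s(o_-)-4\Phi_s\big(\tfrac34,-\tfrac\beta2\big)-4\Phi_s\big(-\tfrac34,-\tfrac\beta2\big),
\]
and let
\[
\hat\alpha=v_s(2)-v_s(1)-v_s(-1)+v_s(-2),\qquad\hat\beta=2v_s(1)-v_s(2)-2v_s(-1)+v_s(-2).
\]
These are forms: $\hat\alpha$ is the sum of the three second differences on the strip, and $\hat\beta$ is the one at $-1$ minus the one at $1$.

\begin{lemma}\label{lem:proportion}
\emph{(i)} In every problem, there is $\chi\in[-1,1]$ such that
\[
|\delta_1\hat\alpha-\chi\alpha|\leq J\quad\text{and}\quad|\delta_1\hat\beta-\chi\beta|\leq2J.
\]
\emph{(ii)} Suppose that the values of $\alpha$ and $\beta$ are given, with $|\beta|\leq\alpha$, and let $\chi\in[0,1]$. Replacing $\Phi_s$ with $(y,h)\mapsto\chi(h+\alpha y+\beta)^+$ gives $J=0$, $\delta_1\hat\alpha=\chi\alpha$ and $\delta_1\hat\beta=\chi\beta$.
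\end{lemma}

\begin{proof}
Consider the two lists of four points
\[
\Sigma_+=\big((1,0),(2,0),o_+,o_-\big),\qquad\Sigma_-=\big((-1,0),(-2,0),o_+,o_-\big).
\]
The barycenter of $\Sigma_\pm$ is $(\pm3/4,-\beta/2)$.

(i) Let $\ell_\pm\leq\Phi_s$ be the affine function of an action that is optimal at that barycenter. Then
\[
J=\sum_{o\in\Sigma_+}(\Phi_s-\ell_+)(o)+\sum_{o\in\Sigma_-}(\Phi_s-\ell_-)(o),
\]
a sum of eight nonnegative terms. Let $J_1$ be the sum of the four terms at $o_+$ and $o_-$, and let $J_0=J-J_1$. Write $(\ell_+-\ell_-)(y,h)=\alpha'y+\beta'+\chi h$, where $|\chi|\leq1$.

In $\delta_1\hat\alpha$ and $\delta_1\hat\beta$, replace $\delta_1v_s(y)=\Phi_s(y,0)$ with $\ell_+(y,0)$ for $y>0$ and with $\ell_-(y,0)$ for $y<0$. The results are $\alpha'$ and $\beta'$. Hence $|\delta_1\hat\alpha-\alpha'|\leq J_0$ and $|\delta_1\hat\beta-\beta'|\leq2J_0$. Moreover,
\[
(\ell_+-\ell_-)(o_\pm)=\pm(\alpha'-\chi\alpha)+(\beta'-\chi\beta),
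\]
and the absolute values of these two numbers sum to at most $J_1$. So $|\alpha'-\chi\alpha|$ and $|\beta'-\chi\beta|$ are both at most $J_1/2$, which proves (i).

(ii) The function $h+\alpha y+\beta$ vanishes at $o_+$ and $o_-$. It is nonnegative on $\Sigma_+$ and nonpositive on $\Sigma_-$. Its positive part is thus affine on the convex hull of each list, and $J=0$. The values of $\delta_1v_s$ at $-2,-1,1,2$ are $0$, $0$, $\chi(\alpha+\beta)$ and $\chi(2\alpha+\beta)$, which gives the other two equalities.
\end{proof}

\subsubsection*{Step 3: Penalties}

A \emph{variable} is the second difference at $y=0$ on a strip reserved for it. Variables are nonnegative. The choice $\Psi_s(y,h)=\delta_1c\,y^+$ gives the variable any desired value $c\geq0$.

We now build scores that penalize violations of relations among variables. Each penalty has strips of its own, one for each use of Lemma \ref{lem:abs} or Lemma \ref{lem:proportion}. Given $\delta$ and values of the variables, we say that a penalty \emph{can vanish} if it equals zero for some choice of admissible functions on its own strips.

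\begin{lemma}\label{lem:penalty}
Let $z,z_0,\tilde z,\tilde z_0$ be variables, $L$ a linear combination of variables, and $t\geq2$. There are scores $P_a,P_b,P_c,P_d$, each with at most three strips of its own, such that the following hold for all $\delta\in D$. The inequalities hold in all problems.
\begin{enumerate}[label=(\alph*)]
\item $P_a\geq r(z-z_0)^+$, and $P_a$ can vanish if $z\leq z_0$.
\item $P_b\geq r|z-L^+|$, and $P_b$ can vanish if $z=L^+$.
\item $P_c\geq r|\tilde z-r_tz|$, and $P_c$ can vanish if $\tilde z=r_tz$.
\item $P_d\geq r\min_{|\chi|\leq1}\big(|\delta_1\tilde z_0-\chi rz_0|+|\delta_1\tilde z-\chi rz|\big)$, and $P_d$ can vanish if $z\leq z_0$ and the sum in parentheses is zero for some $\chi\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever we make a penalty vanish, we use the function $b^+$ on the strips of Lemma \ref{lem:abs}, so that all absolute values are exact. Let $\varepsilon=1/(40nT)$.\medskip

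(a) Take $P_a=\frac12\up{r(z-z_0)}+\frac12r(z-z_0)$.\medskip

(b) Since $z\geq0$, we have $|z-L^+|=|z-L|-\frac12|L|+\frac12L$. Take $P_b=\up{r(z-L)}-\frac12\down{rL}+\frac12rL$.\medskip

(c) Apply Lemma \ref{lem:proportion} to $\alpha=\varepsilon(r_tz-r\tilde z)$ and $\beta=0$, and define
\[
\varepsilon P_c=2J+2\up\alpha-\alpha-\delta_1\hat\alpha+\up{r(\hat\alpha-\varepsilon\tilde z)}.
\]
Part (i) of that lemma gives $J\geq0$ and $\delta_1\hat\alpha-|\alpha|\leq J$. Hence $\big|\delta_1\hat\alpha-|\alpha|\big|\leq2J+|\alpha|-\delta_1\hat\alpha$, and so
\[
|\delta_1\hat\alpha-\alpha|\leq2J+2|\alpha|-\alpha-\delta_1\hat\alpha.
\]
Since $r$ and $\delta_1$ lie in $[0,1]$ and sum to one,
\[
\varepsilon P_c\geq|\delta_1\hat\alpha-\alpha|+r|\hat\alpha-\varepsilon\tilde z|\geq r|\alpha-\varepsilon\delta_1\tilde z|=\varepsilon r|r_tz-\tilde z|.
\]
If $\tilde z=r_tz$, then $\alpha=\varepsilon\delta_1\tilde z\geq0$. Part (ii) with $\chi=1$ gives $J=0$ and $\hat\alpha=\varepsilon\tilde z$, so $P_c=0$.\medskip

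(d) Apply Lemma \ref{lem:proportion} to $\alpha=\varepsilon rz_0$ and $\beta=\varepsilon rz$, and define
\[
\varepsilon P_d=3J+\up{r(\hat\alpha-\varepsilon\tilde z_0)}+\up{r(\hat\beta-\varepsilon\tilde z)}.
\]
With the $\chi$ of part (i),
\[
\varepsilon P_d\geq r\big(|\delta_1\hat\alpha-\chi\alpha|+\delta_1|\hat\alpha-\varepsilon\tilde z_0|+|\delta_1\hat\beta-\chi\beta|+\delta_1|\hat\beta-\varepsilon\tilde z|\big),
\]
and the triangle inequality gives the bound. Under the conditions for vanishing, $0\leq\beta\leq\alpha$. Part (ii) then gives $J=0$, $\hat\alpha=\varepsilon\tilde z_0$ and $\hat\beta=\varepsilon\tilde z$, so $P_d=0$.
\end{proof}

\subsubsection*{Step 4: The experiments}

Write the outputs as $F_j=L_j(c_0,\dots,c_N)$. Let $B\geq2$ bound the sum of the absolute values of the coefficients of each $L_j$, and of each linear function in a gate of type (iii). For each $i=0,\dots,N$, introduce three variables $z_i,z_i',z_i''$. The variable $z_0$ serves as a unit, and $z_i$ is meant to equal $c_iz_0$. Let $P$ be the sum of the following penalties:
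\begin{itemize}
\item for every $i\geq1$, penalty (a) for $z_i\leq z_0$;
\item for every $i\geq0$, penalty (c) for $z_i'=rz_i$, and penalty (c) for $z_i''=rz_i'$;
\item if $c_i=r_t$, penalty (c) for $z_i=r_tz_0$;
\item if $c_i=L(c_0,\dots,c_{i-1})^+$, penalty (b) for $z_i=L(z_0,\dots,z_{i-1})^+$;
\item if $c_i=c_{i_1}c_{i_2}$, penalty (d) with $(z,\tilde z_0,\tilde z)=(z_{i_1},z'_{i_2},z'_i)$.
\end{itemize}
The number of strips required is $O(N+1)$ and depends only on the types of the gates. We let $n$ be this number. Define
\[
E^{(j)}=6B^{N+1}P+rL_j(z_0'-z_0'',\dots,z_N'-z_N'').
\]
These scores differ only in their free terms. Let $f,g^{(1)},\dots,g^{(m)}$ be the experiments given by Lemma \ref{lem:realize}. Since $V_{g^\lambda}=\sum_j\lambda_jV_{g^{(j)}}$, Lemma \ref{lem:values} shows that
\begin{equation}\label{eq:criterion}
f\succeq_\delta g^\lambda\iff\sum_j\lambda_jE^{(j)}\geq0\text{ in all problems}.
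\end{equation}

\subsubsection*{Step 5: Every input is realized by a problem}

Fix $\delta\in D$ and $\omega$. Give the variables the values $z_i=c_i(\delta,\omega)$, $z_i'=rz_i$ and $z_i''=r^2z_i$. Every penalty can then vanish. For a product gate, take $\chi=\delta_1c_{i_2}$. The penalties have disjoint strips, so Lemma \ref{lem:glue} provides a problem in which $P=0$ and
\[
E^{(j)}=\delta_1r^2F_j(\delta,\omega)\quad\text{for all }j.
\]
By (\ref{eq:criterion}), $f\succeq_\delta g^\lambda$ implies $\sum_j\lambda_jF_j(\delta,\omega)\geq0$.

\subsubsection*{Step 6: Every problem is bounded by an input}

Fix $\delta\in D$ and an arbitrary problem. We show that there is $\omega\in[0,1]^d$ such that
\begin{equation}\label{eq:lower}
E^{(j)}\geq\delta_1r^2z_0F_j(\delta,\omega)\quad\text{for all }j.
\end{equation}
Since $z_0\geq0$, this and (\ref{eq:criterion}) give the remaining implication.\medskip

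Let $\Pi=P/r$ and $\zeta=\delta_1r\in(0,1)$. All penalties are nonnegative, so each violation that multiplies $r$ in Lemma \ref{lem:penalty} is at most $\Pi$. Choose $b_i\in[0,1]$ with $b_iz_0=\min(z_i,z_0)$, taking $b_i=0$ if $z_0=0$. Let $\omega$ consist of the numbers $b_i$ at the input gates. Write $c_i=c_i(\delta,\omega)$ and $e_i=|z_i-c_iz_0|$. By penalty (a), and because $c_i\leq1$,
\begin{equation}\label{eq:clip}
|z_i-b_iz_0|\leq\Pi,\qquad|b_i-c_i|z_0\leq e_i.
\end{equation}

We have $e_0=0$. For a gate of type (i) or (ii), $e_i\leq\Pi$. For a gate of type (iii), $e_i\leq\Pi+B\max_{i'<i}e_{i'}$. For a product gate, penalty (d) and the penalties on $z'_{i_2}$ and $z'_i$ give $\chi\in[-1,1]$ such that
\[
|\zeta z_{i_2}-\chi rz_0|+|\zeta z_i-\chi rz_{i_1}|\leq3\Pi.
\]
Consider the two identities
\begin{align*}
\zeta(z_i-b_{i_1}z_{i_2})&=(\zeta z_i-\chi rz_{i_1})+\chi r(z_{i_1}-b_{i_1}z_0)+b_{i_1}(\chi rz_0-\zeta z_{i_2}),\\
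z_i-c_iz_0&=(z_i-b_{i_1}z_{i_2})+b_{i_1}(z_{i_2}-c_{i_2}z_0)+c_{i_2}(b_{i_1}-c_{i_1})z_0.
\end{align*}
With (\ref{eq:clip}), the first gives $|z_i-b_{i_1}z_{i_2}|\leq4\Pi/\zeta$. The second then gives $e_i\leq4\Pi/\zeta+e_{i_2}+e_{i_1}$.\medskip

In all cases, $e_i\leq4\Pi/\zeta+B\max_{i'<i}e_{i'}$. By induction,
\[
e_i\leq\frac{4\Pi}\zeta(1+B+\dots+B^{i-1})\leq\frac{4B^N\Pi}\zeta.
\]
The factor $1/\zeta$ is unbounded on $D$, and the differences $z_i'-z_i''$ are there to cancel it. Indeed,
\[
z_i'-z_i''=\zeta z_i+\delta_1(z_i'-rz_i)+(rz_i'-z_i''),
\]
so that $|z_i'-z_i''-\zeta c_iz_0|\leq\zeta e_i+2\Pi\leq6B^N\Pi$. Therefore
\[
rL_j(z_0'-z_0'',\dots,z_N'-z_N'')\geq r\zeta z_0F_j(\delta,\omega)-6B^{N+1}r\Pi.
\]
Since $r\Pi=P$, this is (\ref{eq:lower}).\medskip

Finally, suppose that $T=2$ and all coefficients are rational, and take $B$ to be the least integer that qualifies. Each score has $O(N+1)$ terms. Its coefficients, including $6B^{N+1}$, are rational numbers of polynomial length. Lemma \ref{lem:realize} turns the scores into experiments with $O(N+1)$ signals per period, by explicit rational formulas. The construction thus takes polynomial time.\hfill$\blacksquare$

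\subsection{Proof of Theorem \ref{th:universal}}

We use two facts from \citet[Section 2.2 and Theorem 2.7.2]{bcr}. By the Tarski--Seidenberg theorem, a set defined from semialgebraic sets by Boolean operations and quantifiers over the reals is semialgebraic. By the finiteness theorem, an open semialgebraic subset of a Euclidean space is a finite union of finite intersections of sets $\{q>0\}$, with $q$ a polynomial.\medskip

$(2)\Rightarrow(1)$. This is a special case.\medskip

$(1)\Rightarrow(3)$. By Lemma \ref{lem:values}, $(\delta,\lambda)\in S$ exactly when $V_f\geq\sum_j\lambda_jV_{g^{(j)}}$ in all problems. In each problem, both sides are continuous in $(\delta,\lambda)$ and affine in $\lambda$. So $S$ is closed in $D\times\Lambda$ and has convex sections. By the same lemma, we may fix the number of actions, independently of $(\delta,\lambda)$. A problem is then a point $(u,\kappa)$ of a fixed semialgebraic set, and (\ref{eq:bellman}) shows that the values are semialgebraic functions of $(\delta,u,\kappa)$. By the Tarski--Seidenberg theorem, $S$ is semialgebraic.\medskip

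$(3)\Rightarrow(2)$. Let $\mathcal C$ be the class of functions on $D\times[0,1]^m$ that are outputs of circuits. Circuits can be concatenated, sharing their inputs. So $\mathcal C$ is a vector space, and any finitely many of its members are outputs of one circuit. The class contains the constants and the coordinates of $\omega$. It contains the coordinates of $\delta$, which are affine in $(r_2,\dots,r_T)$. It is closed under products, by expanding and adding product gates. It is closed under positive parts, because $L(c)^+=R\,(L(c)/R)^+$ and the new gate takes values in $[0,1]$ for $R$ large.\medskip

Consider the set
\[
\mathcal O=\{(\delta,\ell)\in D\times\R^m:\ell\cdot\lambda>0\text{ for all }\lambda\in S_\delta\},
\]
which is semialgebraic. Its complement in $D\times\R^m$ is the projection, along the compact set $\Lambda$, of the relatively closed set $\{(\delta,\ell,\lambda):(\delta,\lambda)\in S,\ \ell\cdot\lambda\leq0\}$. This complement is therefore closed in $D\times\R^m$. Removing its closure from $\R^T\times\R^m$ leaves an open semialgebraic set whose intersection with $D\times\R^m$ is $\mathcal O$. Write this open set as $\bigcup_i\bigcap_{i'}\{q_{ii'}>0\}$, and let
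\[
\mu(\delta,\ell)=\sum_i\prod_{i'}q_{ii'}(\delta,\ell)^+.
\]
On $D\times\R^m$, the function $\mu$ is nonnegative, and it is positive exactly on $\mathcal O$. Put $\ell_j=2\omega_j-1$ and $F_j(\delta,\omega)=\mu(\delta,\ell)\ell_j$. These functions belong to $\mathcal C$, and
\[
\sum_j\lambda_jF_j(\delta,\omega)=\mu(\delta,\ell)\;\ell\cdot\lambda.
\]

If $(\delta,\lambda)\in S$, this is nonnegative for all $\omega$, by the definition of $\mathcal O$. If $(\delta,\lambda)\notin S$, some affine function is negative at $\lambda$ and positive on the compact convex set $S_\delta$. On $\Lambda$, this function coincides with a linear function $\ell$, which we scale into $[-1,1]^m$. Then $\mu(\delta,\ell)>0$ and $\ell\cdot\lambda<0$. Proposition \ref{prop:circuit} now gives (2).\hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{th:complexity} and Corollary \ref{cor:tiny}}

\emph{Membership.} By Lemma \ref{lem:values}, $f\not\succeq_\delta g$ exactly when there exist payoffs and control maps on $|\mathcal H|$ actions, and numbers $U_t$ for the histories of $f$ and of $g$, that satisfy (\ref{eq:bellman}) for both experiments and give $V_g>V_f$. An equation $U=\max_ab_a$ says that $U\geq b_a$ for all $a$ and $U=b_a$ for some $a$. Since the input lists the kernels at all histories, this existential formula has polynomial length. The problem is therefore in $\forall\R$.\medskip

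\emph{Hardness.} \citet[Lemma 5]{kt} prove that the following problem is $\exists\R$-complete: given a polynomial $q$ with rational coefficients and degree at most six, is there $\omega\in[0,1]^d$ with $q(\omega)>0$? The polynomial $-q$ is the output of a circuit with at most five product gates per monomial. Proposition \ref{prop:circuit}, with $T=2$ and $m=1$, produces binary experiments $f$ and $g$ in polynomial time. For every $\delta\in D$, we have $f\succeq_\delta g$ exactly when no such $\omega$ exists. This proves Theorem \ref{th:complexity}.\medskip

For Corollary \ref{cor:tiny}, take the circuit without inputs in which $c_1=(c_0/2)^+$ and $c_{i+1}=c_i^2$ for $1\leq i\leq N$. Let its output be $-c_{N+1}=-2^{-2^N}$. By Proposition \ref{prop:circuit}, dominance fails at every $\delta\in D$. When payoffs lie in $[0,1]$, we have $z_0\leq2$. Since $\delta_1r^2\leq1/4$ and $Z\geq1$, inequality (\ref{eq:lower}) gives $V_g-V_f\leq2^{-2^N}$.\hfill$\blacksquare$

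\end{document}
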